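\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale={0.76,0.8}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Multi-class SVMs: From Label-Count Generalization Bounds\\ to Sharp Rates for Every Block Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
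The $\ell_p$-norm multi-class SVM of Lei, Dogan, Binder and Kloft was designed to improve on the Crammer--Singer machine, which is the case $p=2$. Yet the best known bounds are smallest at $p=2$, up to logarithms. We determine the worst-case excess risk of the optimally tuned machine for every $p\in[1,\infty]$, up to logarithmic factors. Risk is measured with the reject option for which the hinge loss is calibrated. If class $j$ has frequency $\pi_j$ and needs a weight vector of norm $\Lambda_j$, the rate is $\|\Lambda\|_p\|\sqrt\pi\|_{p^*}/\sqrt n$, whereas the minimax rate is $\ip{\Lambda,\sqrt\pi}/\sqrt n$. Consequently every exponent $q$ is optimal on some family of $c$-class problems, where using $p$ instead costs a factor $c^{|1/p-1/q|}$. For infinitely many classes with frequencies $j^{-\alpha}$ and bounded norms, the rate is $n^{-(\alpha-1)/\max\{\alpha,\,2(\alpha-1)+2/p\}}$, so Crammer--Singer is polynomially suboptimal for every $\alpha>1$. These separations also hold for the ordinary classification error. The upper bounds rest on a new data-dependent inequality in which the label counts replace the class size. Minimizing it gives a convex, tuning-free machine that attains both minimax rates.
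\end{abstract}

\section{Introduction}

In classification problems with very many labels, the classes differ widely. A few are frequent and most are rare, and some are much harder to separate than others. A multi-class support vector machine (SVM) has to divide its capacity among them, and the regularizer decides how.

Lei, Dogan, Binder and Kloft \cite{lei15} proposed to regularize by the $\ell_p$ norm of the class-wise norms. For $p=2$ this is the method of Crammer and Singer \cite{cs}. Their generalization bound grows only logarithmically with the class size $c$ when $p$ is near $1$, and tuning $p$ improved accuracy in their experiments. Later work \cite{lei19} sharpened the complexity term to $c^{(1/2-1/p)_+}\|\bw\|_{2,p}/\sqrt n$, up to logarithms. For every weight vector $\bw$, however, this expression is smallest at $p=2$. The sharper theory thus gives no reason to use the new machine. Can an exponent $p\ne2$ really help, by how much, and on which problems?

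We answer these questions with matching upper and lower bounds on the risk of the algorithm itself. Suppose class $j$ has frequency $\pi_j$ and needs norm $\Lambda_j$. Up to logarithms, the worst-case excess risks are
\[
\frac{\|\Lambda\|_p\,\|\sqrt\pi\|_{p^*}}{\sqrt n}\quad\text{for the $\ell_p$-norm SVM},
\qquad
\frac{\sum_j\Lambda_j\sqrt{\pi_j}}{\sqrt n}\quad\text{for the best learner}.
\]
So the statistical price of a block norm is the slack in H\"older's inequality. Small $p$ wins when the classes are equally frequent and a few are hard. Large $p$ wins when they are equally hard and a few are frequent. With infinitely many classes, $p$ changes the exponent of the learning curve. For frequencies $j^{-3/2}$, excess risk $\epsilon$ takes about $\epsilon^{-6}$ examples with $p=1$ and $\epsilon^{-4}$ with $p=2$. It takes the optimal $\epsilon^{-3}$ exactly when $p\ge4$.

The main obstacle to the upper bounds is the maximum operator in the margin. Through it, a rare class affects the loss on all examples, so its complexity appears to be weighted by the whole sample. We show that lowering each score by a small class-dependent offset absorbs this effect. An offset increases the loss only on examples of its own class. It is needed only in the analysis, so the conclusions apply to the SVM as it stands.

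Section~\ref{sec:theory} states the results and compares them with earlier work. Section~\ref{sec:alg} gives the choice of regularization parameter and a new machine that adapts to $\pi$ and $\Lambda$. Section~\ref{sec:concl} lists what remains open. All proofs are in the Supplementary Material.

\section{Theory}\label{sec:theory}

\subsection{Problem Setting}

The label set is $\N=\{1,2,\ldots\}$. A $c$-class problem is one in which only the first $c$ labels occur. The sample $S$ consists of $n\ge4$ independent examples $z_i=(x_i,y_i)$ from a distribution $P$. A kernel $k$ with $k(x,x)\le1$ and feature map $\phi$ is fixed. Weights $\bw=(\bw_j)_{j\in\N}$ define scores $h^{\bw}_j(x)=\ip{\bw_j,\phi(x)}$. The margin and hinge risk of a score function $h$ are
\[
\rho_h(x,y)=h_y(x)-\sup_{j\ne y}h_j(x),\qquad L(h)=\E\,(1-\rho_h(x,y))_+ ,
\]
and $L_S(h)$ is the corresponding sample average.

Let $n_j$ be the number of examples with label $j$, and let $\cY_S=\{j:n_j\ge1\}$. Let $\cW_S$ be the set of $\bw$ with $\bw_j=0$ for $j\notin\cY_S$. Write $\|\bw\|_{2,p}$ for the $\ell_p$ norm of $(\|\bw_j\|)_j$.

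\begin{problem}[$\ell_p$-norm multi-class SVM \cite{lei15}]
For $p\in[1,\infty]$ and $C>0$,
\begin{equation}\tag{P}\label{P}
\min_{\bw\in\cW_S}\ \tfrac12\|\bw\|_{2,p}^2+Cn\,L_S(h^{\bw}).
\end{equation}
\end{problem}

This is the machine of \cite{lei15} on an unbounded label set, so a competitor with score $0$ is always present. For $p<\infty$ the restriction to $\cW_S$ is automatic: a finite norm forces $\|\bw_j\|\to0$, so zeroing the absent classes cannot raise the loss.

This hinge loss is not consistent for the ordinary classification error \cite{tb}. Ramaswamy, Tewari and Agarwal \cite{rta} showed that it is consistent for classification with a \emph{reject option} of cost $1/2$, and we use that criterion. A rule $f$ outputs a label or the symbol $\bot$. Its risk and excess risk are
\[
R(f)=P\big(f(x)\notin\{y,\bot\}\big)+\tfrac12P\big(f(x)=\bot\big),\qquad \cE(f)=R(f)-R^*,\qquad R^*=\inf_fR(f).
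\]
The smallest possible hinge risk is $2R^*$. For $\theta\ge0$, the rule $f_{\bw,\theta}$ outputs the label $j$ with $\rho_{h^{\bw}}(x,j)>\theta$ if there is one, and rejects otherwise.

We also consider the \emph{plain rule} $\bar f_{\bw}$, which never rejects. It outputs a class in $\cY_S$ of largest score. Ties go to the largest value of $\sum_{i:y_i=j}k(x_i,x)$, and then to the smallest index. If every $x$ has a label of conditional probability at least $1/2$, then $R^*$ is the usual Bayes error and $\cE(\bar f_{\bw})$ is the usual excess classification error.

\subsection{Notation}

The dual exponent of $p$ is $p^*$, and square roots of sequences are taken entrywise. The letters $K$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences. For $\delta\in(0,1)$ we put $\tau=\log(n/\delta)$. An \emph{offset vector} $b$ has $b_j\in[1/n,1]$ for $j\in\cY_S$ and $b_j=0$ otherwise. We make the usual measurability assumptions.

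\begin{definition}[Problem class]
For nonnegative sequences $\pi$ and $\Lambda$, let $\cP(\pi,\Lambda)$ be the set of distributions such that
\begin{enumerate}
\item[(i)] $P(y=j)\le\pi_j$ for all $j$;
\item[(ii)] some $\bw$ with $\|\bw_j\|\le\Lambda_j$ for all $j$ has $L(h^{\bw})=2R^*$.
\end{enumerate}
For such a class $\cP$, the minimax risk and the risk of the optimally tuned SVM are
\[
\cR_\star=\inf_{\hat f}\sup_{P\in\cP}\E\,\cE(\hat f),\qquad
\cR_p=\inf_{C(\cdot),\theta(\cdot)}\sup_{P\in\cP}\E\,\cE(f_{\hat\bw,\theta(S)}).
\]
Here $\hat f$ ranges over all learners, and $\hat\bw$ solves \eqref{P} with $C=C(S)$.
\end{definition}

Our bounds on $\cR_p$ hold whichever solution is returned. Upper bounds hold for every kernel, and Section~\ref{sec:alg} gives versions without assumption (ii). Lower bounds are for the linear kernel on the unit ball of $\ell_2$.

\subsection{Main results}

We begin with the maximum operator. For finitely supported $\bw$ and $z=(x,y)$, put
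\[
M(\bw,b;z)=\max_{j\in\N}\big(1_{j\ne y}+h_j^{\bw}(x)-b_j\big).
\]
The hinge loss of $h^{\bw}-b$ at $z$ equals $M(\bw,b;z)-h^{\bw}_y(x)+b_y$.

\begin{lemma}[Structural result on the maximum operator]\label{lem:max}
Let $z_1',\ldots,z_n'$ be an independent copy of $S$. With probability at least $1-\delta/(2n)$, all $\bw\in\cW_S$ and all offset vectors $b$ satisfy
\[
\sum_{i=1}^nM(\bw,b;z_i')\le\sum_{i=1}^nM(\bw,0;z_i)+K\tau^3\sum_{j\in\cY_S}\frac{\|\bw_j\|^2}{b_j}.
\]
\end{lemma}

The last term does not depend on how often a class attains the maximum. The other parts of the loss involve only the true label, which leads to the following bound.

\begin{theorem}[Data-dependent generalization bound with label counts]\label{thm:gen}
With probability at least $1-\delta$, all $\bw\in\cW_S$ and all offset vectors $b$ satisfy
\[
L(h^{\bw}-b)\le L_S(h^{\bw})+\frac Kn\Big[1+\sum_{j\in\cY_S}\Big((n_j+\tau)b_j+\frac{\tau^3\|\bw_j\|^2}{b_j}\Big)\Big].
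\]
\end{theorem}

Small offsets can be removed from the conclusion. Define
\[
\Omega_S(\bw)=\sum_{j\in\cY_S}\big(\sqrt{n_j}\,\|\bw_j\|+\|\bw_j\|^2\big).
\]

\begin{corollary}[Excess risk without offsets]\label{cor:exc}
There is an absolute constant $K_1\ge1$ such that, with probability at least $1-\delta$, all $\bw\in\cW_S$ satisfy
\[
\cE(f_{\bw,1/2})\le2\Big[L_S(h^{\bw})-2R^*+\frac{K_1\tau^3}{n}\big(1+\Omega_S(\bw)\big)\Big].
\]
\end{corollary}

Our first main theorem shows that applying H\"older's inequality to $\Omega_S$ gives the true behavior of the SVM.

\begin{theorem}[Risk of the $\ell_p$-norm SVM with $c$ classes]\label{thm:finite}
Let $c$ be a multiple of $4$. Let $\pi$ be a probability vector on $\{1,\ldots,c\}$ with $\pi_j/4\le\pi_{j+1}\le\pi_j$ for $j<c$. Let $\Lambda_j\ge112$ for $j\le c$, and put $\pi_j=\Lambda_j=0$ for $j>c$. Suppose $n\ge K\|\Lambda\|_1^2/\pi_c^3$. Then on the class $\cP(100\pi,\Lambda)$, for every $p\in[1,\infty]$,
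\begin{gather*}
\kappa\,\frac{\|\Lambda\|_p\|\sqrt\pi\|_{p^*}}{\sqrt n}\ \le\ \cR_p\ \le\ K\log^3n\,\frac{\|\Lambda\|_p\|\sqrt\pi\|_{p^*}}{\sqrt n},\\
\kappa\,\frac{\ip{\Lambda,\sqrt\pi}}{\sqrt n}\ \le\ \cR_\star\ \le\ K\log^3n\,\frac{\ip{\Lambda,\sqrt\pi}}{\sqrt n}.
\end{gather*}
\end{theorem}

The lower bound on $\cR_p$ comes from a single distribution. It remains valid if an oracle that knows this distribution chooses $C$ and $\theta$ after seeing the sample.

\begin{corollary}[Every exponent is optimal somewhere]\label{cor:every}
Fix $q\in[1,\infty]$, and take $\pi_j\propto j^{-2/q^*}$ and $\Lambda_j=112(c/j)^{1/q}$ in Theorem~\ref{thm:finite}. Then for every $p\in[1,\infty]$ the ratio $\cR_p/\cR_\star$ lies within a factor $K\log^4n$ of $c^{|1/p-1/q|}$.
\end{corollary}

The required sample size is polynomial in $c$. In particular, up to logarithms, Crammer--Singer can need $c$ times as many examples as the machine with $p=1$. On other problems it needs $c$ times as many as the machine with $p=\infty$.

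Our second main theorem treats long-tailed problems, where new classes keep appearing as the sample grows.

\begin{theorem}[Learning curves under a power law]\label{thm:zipf}
Let $\alpha>1$, $\pi_j=(2/j)^\alpha$ and $\Lambda_j=\Lambda_0\ge7$ for all $j\in\N$. For $p\in[1,\infty]$ put
\[
\zeta_p=\frac{\alpha-1}{\max\{\alpha,\ 2(\alpha-1)+2/p\}}.
\]
On the class $\cP(\pi,\Lambda)$, for all large $n$,
\[
n^{-\zeta_p}\lesssim\cR_p\lesssim n^{-\zeta_p}\log^4n,\qquad n^{-\zeta_\infty}\lesssim\cR_\star\lesssim n^{-\zeta_\infty}\log^4n.
\]
The implied constants depend only on $\alpha$, $p$ and $\Lambda_0$.
\end{theorem}

For $\alpha<2$, the SVM therefore has the minimax exponent if and only if $p\ge2/(2-\alpha)$. For $\alpha\ge2$ this happens only at $p=\infty$. No $p\le2$ is optimal for any $\alpha>1$.

The separations between exponents do not depend on the reject option.

\begin{theorem}[Separation in ordinary classification error]\label{thm:plain}
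Fix $p$ and $n$ in the setting of Theorem~\ref{thm:finite}, or of Theorem~\ref{thm:zipf} with $\zeta_p<\zeta_\infty$. The class contains a distribution with a majority label at every point for which the following hold.
\begin{enumerate}
\item[(i)] The lower bound stated for $\cR_p$ holds for $\E\inf_{C>0}\cE(\bar f_{\hat\bw})$, where $\hat\bw$ solves \eqref{P} with exponent $p$.
\item[(ii)] For every $q\in[1,\infty]$, the upper bound stated for $\cR_q$ holds for $\E\,\cE(\bar f_{\hat\bw})$. Here $\hat\bw$ is the solution of least $\|\cdot\|_{2,2}$ norm with exponent $q$, and $C$ is chosen as for the upper bound on $\cR_q$.
\end{enumerate}
\end{theorem}

\subsection{Comparison of the Achieved Bounds to the State of the Art}

\textbf{Related work on data-dependent bounds.}
Margin bounds with quadratic \cite{kp} and linear \cite{kms} dependence on $c$ were improved in \cite{lei15} by a Gaussian comparison argument; see also the vector contraction inequalities \cite{maurer,fr}. The closest result to Theorem~\ref{thm:gen} is the covering number bound of \cite{lei19}, of order $\|\bw\|_{2,2}/\sqrt n$ up to logarithms. Our leading term $\sum_j\sqrt{n_j}\|\bw_j\|/n$ never exceeds this and can be smaller by a factor of order $\sqrt c$. Our logarithmic factor is larger. The proof uses sparse $\ell_\infty$ covers as in Zhang \cite{zhang02}, and localizes them in the spirit of Srebro, Sridharan and Tewari \cite{sst}. The new step is to give each class its own scale through the offsets.

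\textbf{Related work on data-independent bounds and lower bounds.}
Zhang \cite{zhang04} proved class-size independent guarantees for quadratic regularization. Maximov and Reshetova \cite{mr} bound the Rademacher complexity of margin classes from below, which does not bound the risk of a given algorithm. The optimal multi-class PAC bounds \cite{pab} concern other learners and the worst label distribution. For $\ell_p$-norm multiple kernel learning, Kloft and Blanchard \cite{kb} showed that intermediate exponents can minimize an upper bound on the excess risk. We know of no earlier proof that any $p\ne2$ beats Crammer--Singer by a polynomial factor.

Our hard distributions combine parts that need strong regularization with parts that need weak regularization. Streeter and McMahan \cite{sm} used this idea against a global learning rate in online gradient descent. The exponent $(\alpha-1)/\alpha$ is the familiar missing-mass exponent; see Hutter \cite{hutter}.

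\textbf{Related work on long-tailed classification.}
Margins and offsets that depend on label counts appear in \cite{cao,menon}. There they favor rare classes in order to reduce the balanced error, whereas ours handicap rare classes. Equalizing or capping the class-wise norms is known to work well in practice \cite{kang,als}. Theorem~\ref{thm:zipf} gives a setting in which a common cap, that is $p=\infty$, provably improves the rate.

\section{Algorithms}\label{sec:alg}

Let $\gamma=K_1\log^3(n^2)$, the factor in Corollary~\ref{cor:exc} for $\delta=1/n$.

\subsection{Tuning the $\ell_p$-norm SVM}

Put $A_S=\|(\sqrt{n_j})_j\|_{p^*}$ and $B_S=|\cY_S|^{(1-2/p)_+}$. The following choice of $C$ attains the upper bounds on $\cR_p$.

\begin{proposition}\label{prop:svm}
Fix $t>0$, and let $\hat\bw$ solve \eqref{P} with $1/(2C)=\gamma(A_S/t+B_S)$. For every distribution and every finitely supported $\bw$ with $\|\bw\|_{2,p}\le t$,
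\[
\E\,\cE(f_{\hat\bw,1/2})\le2\big(L(h^{\bw})-2R^*\big)+\frac{K\log^3n}{n}\,\E\big[1+tA_S+t^2B_S\big].
\]
\end{proposition}

\subsection{A count-weighted SVM}

The slack in H\"older's inequality disappears if we minimize the bound of Corollary~\ref{cor:exc} directly.

\begin{problem}[Count-weighted multi-class SVM]
\begin{equation}\tag{Q}\label{Q}
\min_{\bw\in\cW_S}\ \gamma\sum_{j\in\cY_S}\big(\sqrt{n_j}\,\|\bw_j\|+\|\bw_j\|^2\big)+nL_S(h^{\bw}).
\end{equation}
\end{problem}

The solution lies in the span of the training features, so \eqref{Q} is a second-order cone program of size polynomial in $n$. It has no parameter to tune. Its penalty is a weighted group lasso \cite{yl} plus a quadratic term. The weights play the role of per-coordinate learning rates in online learning \cite{sm,dhs}.

\begin{proposition}\label{prop:cw}
Let $\hat\bw$ solve \eqref{Q}. For every distribution and every finitely supported $\bw$,
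\[
\E\,\cE(f_{\hat\bw,1/2})\le2\big(L(h^{\bw})-2R^*\big)+\frac{K\log^3n}{n}\Big[1+\sum_j\Big(\sqrt{nP(y=j)}\,\|\bw_j\|+\|\bw_j\|^2\Big)\Big].
\]
\end{proposition}

This one machine attains the upper bounds on $\cR_\star$ in Theorems~\ref{thm:finite} and~\ref{thm:zipf}, without knowing $\pi$, $\Lambda$ or $\alpha$.

\section{Conclusion}\label{sec:concl}

The exponent of the block norm has a polynomial effect on the risk of a multi-class SVM. The best exponent is the one that aligns the difficulty of the classes with their frequencies, and every value in $[1,\infty]$ can play this role. Weighting the class norms by the label counts removes the need to choose it.

Our bounds match only up to logarithmic factors, the constants are not optimized, and we report no experiments. The classes $\cP(\pi,\Lambda)$ impose no low-noise condition and no decay of the kernel spectrum. It would be interesting to know how such conditions move the critical exponent $2/(2-\alpha)$.

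\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proofs on the Data-Dependent Bounds}

Condition on the unordered pairs $\{z_i,z_i'\}$. The remaining randomness consists of $n$ independent fair swaps. Let $g$ be a fixed function on the $2n$ examples. Suppose it is nonzero on $s$ of them, of which $s_0$ fall in $S$. By Hoeffding's inequality, with probability at least $1-e^{-H}$,
\[
\sum_i\big(g(z_i')-g(z_i)\big)\le2\|g\|_\infty\sqrt{Hs}.
\]
The same inequality for $1_{g\ne0}$ reads $s-2s_0\le2\sqrt{Hs}\le s/2+2H$. Hence, with probability at least $1-2e^{-H}$,
\begin{equation}\label{swap}
s\le4s_0+4H,\qquad \sum_i\big(g(z_i')-g(z_i)\big)\le4\|g\|_\infty\big(\sqrt{Hs_0}+H\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:max}}

Write $M(\bw)$ for the function $M(\bw,0;\cdot)$. It satisfies $1\le M(\bw)\le1+\|\bw\|_{2,2}$. If $\|\bw\|_{2,2}>n$, the claim follows from $n\|\bw\|_{2,2}\le\|\bw\|_{2,2}^2$ and $b_j\le1$. So assume $\|\bw\|_{2,2}\le n$.

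\emph{Step 1: splitting the maximum.}
Let $\beta$ range over the powers of two in $(1/(2n),1]$. For $j\in\cY_S$, let $\beta_j$ be the largest of them not exceeding $b_j$. Let $\bw^\beta$ keep the components with $\beta_j\le\beta$ and set the others to zero. Put
\[
D_\beta=M(\bw^\beta)-M(\bw^{\beta/2}).
\]
A zero component contributes at most $1$ to the maximum. Therefore $D_\beta\ge0$ and $\sum_\beta D_\beta=M(\bw)-1$. For $j\in\cY_S$,
\[
1_{j\ne y}+h_j^{\bw}(x)-b_j\le M(\bw^{\beta_j})-\beta_j\le1+\sum_{\beta\le\beta_j}(D_\beta-\beta/2).
\]
For other $j$ the left side is at most $1$. Hence $M(\bw,b;\cdot)\le1+\sum_\beta(D_\beta-\beta/2)_+$. Also,
\[
\sum_\beta\frac{\|\bw^\beta\|_{2,2}^2}{\beta}\le4\sum_{j\in\cY_S}\frac{\|\bw_j\|^2}{b_j}.
\]
It therefore suffices to prove, for each $\beta$ and with $B=\|\bw^\beta\|_{2,2}$, that
\begin{equation}\label{level}
\sum_i\big(D_\beta(z_i')-\beta/2\big)_+\le\sum_iD_\beta(z_i)+K\tau^3B^2/\beta.
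\end{equation}

\emph{Step 2: sparse approximations.}
An \emph{atom} is a weight sequence with $\pm\phi(x)$ in position $j$ and zeros elsewhere, where both $x$ and $j$ occur in the double sample. There are at most $8n^2$ atoms.

Given $\bv\in\cW_S$ and $\epsilon>0$, start from $\bv'=0$. While some atom $\mathbf a$ has $\ip{\bv-\bv',\mathbf a}>\epsilon$, add $\epsilon\mathbf a$ to $\bv'$. Each step lowers $\|\bv-\bv'\|_{2,2}^2$ by at least $\epsilon^2$, so there are at most $\|\bv\|_{2,2}^2/\epsilon^2$ steps. At the end, $|M(\bv)-M(\bv')|\le\epsilon$ on the double sample.

Apply this to $\bw^\beta$ and $\bw^{\beta/2}$ with $\epsilon_l=2^{l-4}\beta$, for $0\le l\le l_1=\lceil\log_2(64n^2)\rceil$. We obtain functions $D^l$ with $|D^l-D_\beta|\le2\epsilon_l$ on the double sample. Put $F_l=(D^l-2\epsilon_l-\beta/4)_+$. Then
\begin{equation}\label{sandwich}
(D_\beta-4\epsilon_l-\beta/4)_+\le F_l\le(D_\beta-\beta/4)_+ .
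\end{equation}
In particular $F_0\ge(D_\beta-\beta/2)_+$. Since $\epsilon_{l_1}>n\ge B$, the last approximations are zero, and so $F_{l_1}=0$. By \eqref{sandwich}, the increment $g_l=F_l-F_{l+1}$ is bounded by $8\epsilon_l$ in absolute value and vanishes unless $D_\beta>\beta/4$.

\emph{Step 3: chaining.}
The function $g_l$ is determined by $\beta$, $l$ and four lists of atoms, of total length $m\le3B^2/\epsilon_l^2$. If $m=0$ then $g_l=0$. For $m\ge1$ there are at most $n^{Km}$ such descriptions, and the set of descriptions does not depend on the swaps. Apply \eqref{swap} to each with $H=K'm\tau$, for a sufficiently large absolute constant $K'$. All these inequalities hold together with probability at least $1-\delta/(2n)$.

Let $N=|\{i:D_\beta(z_i)>\beta/4\}|$. Every $g_l$ has $s_0\le N$. Using $l_1\le K\tau$, we get
\begin{align*}
\sum_i\big(F_0(z_i')-F_0(z_i)\big)&\le K\sum_{l<l_1}\Big(B\sqrt{\tau N}+\frac{\tau B^2}{\epsilon_l}\Big)\\
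&\le K\Big(\tau^{3/2}B\sqrt N+\frac{\tau B^2}\beta\Big)\le\frac{\beta N}4+\frac{K\tau^3B^2}\beta .
\end{align*}
Finally, \eqref{sandwich} and $D_\beta\ge0$ give $\sum_iF_0(z_i)\le\sum_iD_\beta(z_i)-\beta N/4$. This proves \eqref{level}.\qed

\subsection{Proof of Theorem~\ref{thm:gen}}

Let $n_j'$ be the label counts in the second sample $S'$. For Hilbert space vectors $v_i$ and independent signs $\sigma_i$, we have $\Pr(\|\sum_i\sigma_iv_i\|\ge t)\le2\exp(-t^2/(2\sum_i\|v_i\|^2))$ \cite{pinelis}. Apply this and the first part of \eqref{swap} to each of the at most $2n$ labels. With probability at least $1-\delta/(2n)$, every $j$ satisfies
\[
n_j'\le K(n_j+\tau),\qquad
\Big\|\sum_{i:y_i=j}\phi(x_i)-\sum_{i:y_i'=j}\phi(x_i')\Big\|\le K\sqrt{\tau(n_j+\tau)}.
\]
Let $\Sigma$ be the sum over $j$ in the statement of the theorem. Note that $\|\bw_j\|\sqrt{\tau(n_j+\tau)}\le(n_j+\tau)b_j+\tau\|\bw_j\|^2/b_j$. Together with Lemma~\ref{lem:max}, this shows that with probability at least $1-\delta/n$,
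\begin{equation}\label{ghost}
L_{S'}(h^{\bw}-b)\le L_S(h^{\bw})+K_2\Sigma/n\qquad\text{for all }\bw,b,
\end{equation}
where $K_2$ is an absolute constant.

Now suppose $S$ admits a pair $(\bw,b)$ that violates the theorem with $K=K_2+2$, and fix such a pair. The loss of $h^{\bw}-b$ lies in $[0,U]$, where $U=2+2\max_j\|\bw_j\|\le2+\Sigma$. A random variable in $[0,U]$ is at least its mean minus $U/n$ with probability at least $1/n$. Applied to $L_{S'}(h^{\bw}-b)$, this shows that \eqref{ghost} fails with conditional probability at least $1/n$. Such samples $S$ therefore have probability at most $\delta$.\qed

\subsection{Proof of Corollary~\ref{cor:exc}}

For $j\in\cY_S$ choose $b_j=\min\{1/4,\ 1/n+\|\bw_j\|/\sqrt{n_j}\}$. Then
\[
n_jb_j\le n_j/n+\sqrt{n_j}\|\bw_j\|,\qquad \|\bw_j\|^2/b_j\le4\|\bw_j\|^2+\sqrt{n_j}\|\bw_j\|.
\]
Since $n_j+\tau\le2\tau n_j$, we get $\Sigma\le K\tau^3(1+\Omega_S(\bw))$. With $h=h^{\bw}-b$, it remains to show
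\begin{equation}\label{calib}
\cE(f_{\bw,1/2})\le2\big(L(h)-2R^*\big).
\end{equation}
This is a version of the calibration inequality of \cite{rta} that tolerates offsets.

Fix $x$. Let $j$ maximize $h_j(x)$, and put $a=\min\{1,\rho_h(x,j)\}\in[0,1]$. The hinge loss is $1-a$ if $y=j$, and at least $1+a$ otherwise. Its conditional mean is thus at least
\[
2\big[a(1-P(j|x))+(1-a)/2\big].
\]
This is twice the conditional risk of the randomized rule that outputs $j$ with probability $a$ and otherwise rejects. So that rule has excess risk at most $(L(h)-2R^*)/2$.

The margins of $h$ and $h^{\bw}$ differ by at most $1/4$. If $f_{\bw,1/2}$ outputs a label, then that label is $j$ and $a\ge1/4$. If it rejects, then $a\le3/4$. In both cases the randomized rule takes the action $f_{\bw,1/2}(x)$ with probability at least $1/4$. Every action has nonnegative conditional excess risk, so \eqref{calib} follows.\qed

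\section{Proofs on the Upper Bounds}

\subsection{Proof of Propositions~\ref{prop:svm} and~\ref{prop:cw}}

Zeroing the absent classes of a finitely supported $\bw$ raises neither its norm nor its empirical loss. We may therefore use $\bw$ as a comparator in \eqref{P} and \eqref{Q}.

For $\bv\in\cW_S$, H\"older's inequality gives
\[
\Omega_S(\bv)\le A_S\|\bv\|_{2,p}+B_S\|\bv\|_{2,p}^2\le tA_S+(A_S/t+B_S)\|\bv\|_{2,p}^2 .
\]
With the stated $C$, a solution of \eqref{P} thus satisfies
\[
nL_S(h^{\hat\bw})+\gamma\Omega_S(\hat\bw)\le\gamma tA_S+nL_S(h^{\hat\bw})+\frac{\|\hat\bw\|_{2,p}^2}{2C}\le nL_S(h^{\bw})+\gamma(2tA_S+t^2B_S).
\]
For the solution of \eqref{Q}, the left side is at most $nL_S(h^{\bw})+\gamma\Omega_S(\bw)$.

Insert these bounds into Corollary~\ref{cor:exc} with $\delta=1/n$, and take expectations. The resulting right side is always at least $-2$, and $\cE\le1$, so the failure event adds at most $3/n$. For \eqref{Q}, also use $\E\sqrt{n_j}\le\sqrt{nP(y=j)}$.\qed

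\subsection{Upper bounds in Theorem~\ref{thm:finite}}

Write $\Phi_p=\|\Lambda\|_p\|\sqrt\pi\|_{p^*}$. Use the comparator from assumption (ii), and set $t=\|\Lambda\|_p$. Since $c\le1/\pi_c$, the condition on $n$ gives $n\pi_c\ge c$ and $c\|\Lambda\|_1\le\sqrt{n\pi_c}$. Bounding the expected largest deviation by the root of the summed variances,
\[
\E\max_{j\le c}\frac{n_j}{n\pi_j}\le100+\Big(\sum_{j\le c}\frac{100}{n\pi_j}\Big)^{1/2}\le110 .
\]
Hence $t\,\E A_S\le K\sqrt n\,\Phi_p$. Moreover $1\le t^2B_S\le tc\|\Lambda\|_1\le\sqrt n\,\Phi_p$. Proposition~\ref{prop:svm} now gives the bound on $\cR_p$. Proposition~\ref{prop:cw} gives the bound on $\cR_\star$, because $\Lambda_j\le\sqrt{n\pi_j}$.\qed

\subsection{Upper bounds in Theorem~\ref{thm:zipf}}

Let $\bw^*$ be given by assumption (ii). For an integer $J$, put $\bw_j=\bw_j^*-\bw_{J+1}^*$ for $j\le J$, and $\bw_j=0$ otherwise. On labels $y\le J$ the loss does not increase, since we have translated all scores equally and dropped competitors. On the other labels it is at most $1+2\Lambda_0$. So
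\[
L(h^{\bw})-2R^*\lesssim J^{1-\alpha},\qquad \|\bw\|_{2,p}\le t:=2\Lambda_0J^{1/p}.
\]

We have $\E|\cY_S|\le\sum_j\min\{1,n\pi_j\}\lesssim n^{1/\alpha}$. If $p\le2$, then $A_S\le\sqrt n$. If $p>2$, Jensen's inequality gives
\[
(\E A_S)^{p^*}\le\sum_j\min\big\{n\pi_j,(n\pi_j)^{p^*/2}\big\}\lesssim\big(n^{p^*/2}+n^{1/\alpha}\big)\log n .
\]
For the last step, split the sum at $j=n^{1/\alpha}$ and note that $j(n\pi_j)^{p^*/2}$ is monotone in $j$. Proposition~\ref{prop:svm} yields
\[
\cR_p\lesssim\log^4n\,\Big[J^{1-\alpha}+\frac{J^{1/p}}{\sqrt n}+\frac{J^{1/p}n^{1/(\alpha p^*)}}{n}+\frac{J^{2/p}n^{(1-2/p)_+/\alpha}}{n}\Big].
\]
Take $J=\lceil n^{\zeta_p/(\alpha-1)}\rceil\lesssim n^{1/\alpha}$. The first two terms are $O(n^{-\zeta_p})$ by the definition of $\zeta_p$. The third is $O(n^{1/\alpha-1})$, which is $O(n^{-\zeta_p})$. The same holds for the fourth if $p\ge2$. If $p<2$, the fourth term is the square of the second.

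Finally, Proposition~\ref{prop:cw} with $J=\lceil n^{1/\alpha}\rceil$ bounds the risk of \eqref{Q} by a constant times $(n^{-1/2}+n^{1/\alpha-1})\log^4n$. This is the bound on $\cR_\star$.\qed

\section{Proofs on the Lower Bounds}

\subsection{Block distributions}

A \emph{block distribution} is a finite mixture of blocks that lie in mutually orthogonal subspaces. Each block has its own two labels $y,y'$ and its own orthonormal vectors $u,e_1,e_2,\ldots$. The absolute constants $m_0\ge4$ and $\eta\in(0,1)$ are fixed below.

\begin{itemize}
\item A \emph{noisy block} of mass $\mu$ and size $N$ is uniform on the points $(u+e_s)/\sqrt2$, $s\le N$. Each point $x$ has expected count $m_x=n\mu/N$, and we require $m_x\ge m_0$. Its label is $y$ with probability $(1+\epsilon_x)/2$ and $y'$ otherwise, where $\epsilon_x=m_x^{-1/2}$.
\item A \emph{clean block} of mass $\nu$ and size $H$ puts mass $(1-\eta)\nu$ on $u$, with label $y$. It puts mass $\eta\nu/H$ on each point $(3u+e_s)/\sqrt{10}$, $s\le H$, with label $y'$.
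\end{itemize}

On a noisy block take $\bw_y=\sqrt2u$ and $\bw_{y'}=0$. On a clean block take $\bw_y=u$ and $\bw_{y'}=(3+\sqrt{10})\sum_se_s$, whose norm is at most $7\sqrt H$. Then every majority label has loss $0$ and every minority label has loss $2$. Hence $L(h^{\bw})=2R^*$.

At a noisy point $x$, any action other than the majority label adds at least $(m_x/n)(\epsilon_x/2)=\sqrt{m_x}/(2n)$ to the excess risk. For noisy blocks with parameters $(\mu_r,N_r)$, put
\[
G=\frac1n\sum_{x\text{ noisy}}\sqrt{m_x}=\sum_r\sqrt{\mu_rN_r/n}.
\]

\begin{lemma}[All learners]\label{lem:assouad}
Start from a distribution consisting of noisy blocks. Consider all distributions obtained by exchanging the two label probabilities on a subset of the points. Each has a hinge risk minimizer with $\|\bw_y\|\le\sqrt2$ and $\|\bw_{y'}\|\le\sqrt{8N_r}$ in block $r$. Every learner has $\E\,\cE\ge\kappa G$ on one of them.
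\end{lemma}

\begin{proof}
Take $\bw_y=\sqrt2u$, and let $\bw_{y'}$ be $2\sqrt2$ times the sum of the $e_s$ over the exchanged points. The losses are again $0$ and $2$.

The lower bound is Assouad's argument. Two of the distributions that differ only at $x$ have sample laws at Kullback--Leibler divergence $m_x\epsilon_x\log\frac{1+\epsilon_x}{1-\epsilon_x}\le3$. The two error probabilities of any test between them therefore sum to at least $e^{-3}/2$ \cite[Chapter 2]{tsy}. Averaging over a uniformly random subset, the point $x$ contributes at least $e^{-3}\sqrt{m_x}/(8n)$. Sum over $x$.
\end{proof}

\begin{lemma}[The SVM either underfits or overfits]\label{lem:hard}
There is an absolute constant $\kappa_0>0$ with the following property. Fix $p\in[1,\infty]$. Consider noisy blocks $(\mu_r,N_r)$ and clean blocks $(\nu_r,H_r)$ with
\[
T:=\|(\sqrt{H_r})_r\|_p\ge8\|(\sqrt{N_r})_r\|_p,\qquad \nu_r=\nu\,\xi_r\sqrt{H_r}/T,\qquad 0<\nu\le\kappa_0G.
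\]
Here $\xi\ge0$ satisfies $\|\xi\|_{p^*}=1$ and $\sum_r\xi_r\sqrt{H_r}=T$. Then with probability at least $\kappa_0$, every solution $\hat\bw$ of \eqref{P}, for every $C>0$, satisfies
\[
\cE(f_{\hat\bw,\theta})\ge\kappa_0\nu\quad\text{for all }\theta\ge0,\qquad \cE(\bar f_{\hat\bw})\ge\kappa_0\nu.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an event of constant probability.}
At a noisy point $x$, let $d_x$ be the number of examples labeled $y$ minus the number labeled $y'$. It is a sum of independent variables in $\{0,\pm1\}$, with mean $\sqrt{m_x}$ and variance in $[m_x/2,m_x]$. By the Berry--Esseen theorem, we can fix $m_0$ and $\kappa_1\in(0,1)$ so that $\Pr(d_x\le-\sqrt{m_x})\ge\kappa_1$.

Let $Z=\{x:d_x\le-\sqrt{m_x}\}$. The sum $\sum_{x\in Z}\sqrt{m_x}$ lies in $[0,nG]$ and has mean at least $\kappa_1nG$. It is therefore at least $\kappa_1nG/2$ with probability at least $\kappa_1/2$.

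Let $n_{\rm cl}$ be the number of examples in clean blocks. If $\kappa_0\le\kappa_1^2/32$, Markov's inequality gives $n_{\rm cl}\le\kappa_1nG/4$ except with probability $\kappa_1/8$.

Call a clean block \emph{typical} if $n_y\ge6n_{y'}$. Markov's inequality, applied conditionally on the number of examples in the block, shows that a block is atypical with probability at most $7\eta$. Fix $\eta=\kappa_1/224$. Then the atypical blocks have total mass at most $\nu/4$, except with probability $28\eta=\kappa_1/8$.

All three events hold with probability at least $\kappa_1/4$. We assume them from now on, and fix any $C$ and any solution $\hat\bw$.

\emph{Step 2: a large solution overfits.}
Suppose $\|\hat\bw\|_{2,p}>T/4$. Define $\bw^\circ\in\cW_S$ to be zero for the labels of clean blocks. In a noisy block, let $\bw^\circ_y$ be $\sqrt2$ times the sum of the $e_s$ at points with $d_x>0$. Define $\bw^\circ_{y'}$ likewise from the points with $d_x<0$. These two norms sum to at most $2\sqrt{N_r}$, so $\|\bw^\circ\|_{2,p}\le T/4$. By optimality, $L_S(h^{\hat\bw})\le L_S(h^{\bw^\circ})$.

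Suppose the noisy point $x$ occurs $t_x$ times. The total loss of $\bw^\circ$ at $x$ is $t_x-|d_x|$. Its loss on each clean example is $1$. With $g_x=h^{\hat\bw}_y(x)-h^{\hat\bw}_{y'}(x)$, the total loss of $\hat\bw$ at $x$ is at least
\[
\frac{t_x+d_x}2(1-g_x)_++\frac{t_x-d_x}2(1+g_x)_+ .
\]
This is always at least $t_x-|d_x|$. It is at least $t_x$ if $d_x<0$ and $g_x\ge0$. Therefore $\sum_{x\in Z:\,g_x\ge0}|d_x|\le n_{\rm cl}$, and
\[
\sum_{x\in Z:\,g_x<0}\sqrt{m_x}\ \ge\ \kappa_1nG/2-n_{\rm cl}\ \ge\ \kappa_1nG/4 .
\]
None of the rules outputs $y$ at these points. So their excess risk is at least $\kappa_1G/8$.

\emph{Step 3: a small solution underfits.}
Suppose $\|\hat\bw\|_{2,p}\le T/4$. Project each $\hat\bw_j$ onto the subspace of its own block, and call the result $\bw$. The scores of the two labels of a block on that block are unchanged. All other scores there become $0$, which was already a competing score. Neither the norm nor the loss increases, so $\bw$ also solves \eqref{P}.

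Consider a typical clean block $r$. Put $a_r=\max\{\|\bw_y\|,\|\bw_{y'}\|\}$, $\bar a=\min\{1,a_r\}$ and $\Delta=\bw_y-\bw_{y'}$. We claim that $y'$ scores strictly above $y$ on at most $a_r^2$ of the $H_r$ points labeled $y'$.

This is clear if $a_r=0$. Otherwise $n_y\ge1$. Replacing $(\bw_y,\bw_{y'})$ by $(\bar au,0)$ does not raise the norm and does not affect other blocks. So it cannot lower the loss on this block, which gives
\[
n_y(1-\ip{\Delta,u})+n_{y'}(1-\bar a)\le n_y(1-\bar a)+n_{y'}(1+\bar a).
\]
Hence $\ip{\Delta,u}\ge(1-2n_{y'}/n_y)\bar a\ge2\bar a/3$. If $y'$ scores above $y$ at $(3u+e_s)/\sqrt{10}$, then $|\ip{\Delta,e_s}|>2\bar a$. Since $\|\Delta\|\le2a_r$, the number of such $s$ is strictly less than $a_r^2/\bar a^2=\max\{1,a_r^2\}$. This proves the claim.

At the remaining points, no rule $f_{\hat\bw,\theta}$ outputs $y'$. Neither does $\bar f_{\hat\bw}$: if $y'\in\cY_S$, then $3n_y/\sqrt{10}>n_{y'}$, so a tie favors $y$ over $y'$. The correctly classified fraction of the $H_r$ points is thus at most $\min\{1,a_r^2/H_r\}\le a_r/\sqrt{H_r}$. By H\"older's inequality,
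\[
\sum_{r\text{ typical}}\frac{\nu_ra_r}{\sqrt{H_r}}=\frac\nu T\sum_{r\text{ typical}}\xi_ra_r\le\frac\nu T\|\bw\|_{2,p}\le\frac\nu4 .
\]
The atypical blocks have mass at most $\nu/4$. So clean points of total mass at least $\eta\nu/2$ are rejected or misclassified, and the excess risk is at least $\eta\nu/4$. A sufficiently small $\kappa_0$ covers both cases.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:finite}}

Split the labels into consecutive groups of four. Let $\Pi_r$ be the sum of $\pi_j$ over group $r$, and let $\lambda_r$ be the largest $\Lambda_j$ in that group. Every label $j$ of the group has $\Pi_r\le85\pi_j$. Put $\sqrt{H_r}=\lfloor\lambda_r/7\rfloor$, which is at least $\max\{16,\lambda_r/8\}$.

For $\cR_\star$, give group $r$ one noisy block of mass $\Pi_r$ and size $H_r$, with $y'$ a label attaining $\lambda_r$. The condition on $n$ ensures $m_x\ge m_0$. The distributions of Lemma~\ref{lem:assouad} belong to the class, and $G\ge\ip{\Lambda,\sqrt\pi}/(32\sqrt n)$.

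For $\cR_p$, give group $r$ a clean block of size $H_r$, again with $y'$ attaining $\lambda_r$. Give it also a noisy block on the other two labels. We have $T\ge\|\Lambda\|_p/32$. Choose $\omega\ge0$ with $\|\omega\|_p=1$ and
\[
\sum_r\omega_r\sqrt{\Pi_r}=\|\sqrt\Pi\|_{p^*}\ge\|\sqrt\pi\|_{p^*}/4 .
\]
Set
\[
\sqrt{N_r}=1+\lfloor T\omega_r/16\rfloor,\qquad \nu=\kappa\,\Phi_p/\sqrt n,\qquad \mu_r=(1-\nu)\Pi_r,
\]
and define $\nu_r$ as in Lemma~\ref{lem:hard}.

Since $\sqrt{H_r}\ge16$, we have $\|(\sqrt{N_r})_r\|_p\le T/16+T/16$. The condition on $n$ gives $m_x\ge m_0$. It also gives $\nu\le\pi_c\le1/4$, because $\Phi_p\le\|\Lambda\|_1\sqrt c$. The distribution therefore belongs to $\cP(100\pi,\Lambda)$. Finally,
\[
G\ge\frac{T\|\sqrt\Pi\|_{p^*}}{16\sqrt{2n}}\ge\frac{\Phi_p}{2^{12}\sqrt n}.
\]
So $\nu\le\kappa_0G$ for small $\kappa$, and Lemma~\ref{lem:hard} yields $\cR_p\ge\kappa_0^2\nu$.\qed

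\subsection{Proof of Corollary~\ref{cor:every}}

For $s\ge0$, the $\ell_p$ norm of $(j^{-s})_{j\le c}$ lies between $c^{(1/p-s)_+}$ and $(1+\log c)^{1/p}c^{(1/p-s)_+}$. Apply this to $\Lambda$ with exponent $p$, and to $\sqrt\pi$ with exponent $p^*$. We obtain
\[
c^{|1/p-1/q|}\le\frac{\Phi_p}{\Lambda_1\sqrt{\pi_1}}\le(1+\log c)\,c^{|1/p-1/q|}.
\]
Also $\ip{\Lambda,\sqrt\pi}=\Lambda_1\sqrt{\pi_1}\sum_{j\le c}1/j$. The claim follows from Theorem~\ref{thm:finite} and $c\le n$.\qed

\subsection{Lower bounds in Theorem~\ref{thm:zipf}}

In this subsection $\kappa'>0$ is sufficiently small in terms of $\alpha$ and $p$.

For $\cR_\star$, use $J=\lfloor\kappa'n^{1/\alpha}\rfloor$ noisy blocks of size $1$ and mass $m_0/n$, on the labels $3,\ldots,2J+2$. Put the remaining mass in a noisy block of size $1$ on the labels $1,2$. The frequency constraints hold because $m_0/n\le(J+1)^{-\alpha}$. Lemma~\ref{lem:assouad} gives
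\[
\cR_\star\gtrsim n^{-1/2}+n^{1/\alpha-1}\ge n^{-\zeta_\infty}.
\]
This also proves the bound on $\cR_p$ whenever $\zeta_p=\zeta_\infty$.

Otherwise $p<\infty$ and $\zeta_p=(\alpha-1)/D$, where $D=2(\alpha-1)+2/p$. Put
\[
N=\lfloor n^{1-2\zeta_p}\rfloor,\qquad J=\lceil(8\sqrt N)^p\rceil\asymp n^{1/D},\qquad \nu=\kappa'n^{-\zeta_p}.
\]
Use one noisy block of mass $1-\nu$ and size $N$ on the labels $1,2$. Use $J$ clean blocks of mass $\nu/J$ and size $1$ on the labels $3,\ldots,2J+2$.

We have $m_x\asymp n^{2\zeta_p}\to\infty$ and $\nu/J\asymp\kappa'J^{-\alpha}$, so the distribution belongs to the class. Moreover $T=J^{1/p}\ge8\sqrt N$ and $G\asymp n^{-\zeta_p}$. Lemma~\ref{lem:hard}, with constant $\xi$, gives $\cR_p\gtrsim n^{-\zeta_p}$.\qed

\subsection{Proof of Theorem~\ref{thm:plain}}

Take the block distribution to which Lemma~\ref{lem:hard} was applied. That lemma gives (i).

For (ii), let $\hat\bw$ be the solution of least $\|\cdot\|_{2,2}$ norm. By the projection argument in Step 3 of Lemma~\ref{lem:hard}, each $\hat\bw_j$ lies in the subspace of its own block.

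Let $x$ be a point of a noisy block that contains a training example. We claim that some observed label of the block has nonnegative score at $x$. Suppose not, and add a small positive multiple of $x$ to the weights of all observed labels of the block. This strictly lowers their norms. Inner products within a block are positive, so their scores on the block rise, by equal amounts, and the loss does not increase. This contradicts the choice of $\hat\bw$.

All labels of other blocks have score $0$ and tie-breaking value $0$ at $x$. Hence $\bar f_{\hat\bw}(x)$ is one of the two labels of the block, and its conditional excess risk is at most $\epsilon_x$. That is twice the excess risk of rejecting. At a clean point the excess risk is at most $1$, again twice that of rejecting. Wherever $f_{\hat\bw,1/2}$ does not reject, the two rules agree. Therefore
\[
\E\,\cE(\bar f_{\hat\bw})\le2\,\E\,\cE(f_{\hat\bw,1/2})+\sum_r\mu_re^{-n\mu_r},
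\]
where the sum accounts for noisy blocks without examples. This sum is at most $c/n\le\Phi_q/\sqrt n$ in the setting of Theorem~\ref{thm:finite}, and at most $1/n$ in that of Theorem~\ref{thm:zipf}. The upper bounds already proved give (ii).\qed

\end{document}
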